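# Divide-and-conquer k-means approximation at any depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer clustering summarizes blocks of data, then summarizes the summaries, and so on for $r$ levels. Its known approximation guarantee for k-means is exponential in $r$. We show that this loss is real, and that a different reduction step removes it. The multi-level algorithm of Ailon, Jaiswal and Monteleoni can lose a factor of nearly $2^{r-1}$, and the loss stays exponential if every block is solved exactly. In contrast, we give a light-weight randomized reduction step that keeps $7k$ points and loses only a constant factor in expectation, on every merge tree and in every metric space. The guarantee covers weights as well as centers: the input can be transported to the final summary at an expected cost of $O(1)$ times the k-means optimum. The proof treats the errors made at different nodes as uncorrelated noise and corrects their sum with an electrical flow.

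## 1 Introduction

When a data set is too large for one machine, or arrives in pieces, a natural approach is to replace each piece by a few weighted points and to keep merging and shrinking these summaries. Guha *et al.* [GMMM+03] analyzed this strategy for k-median. Ailon, Jaiswal and Monteleoni [AJM09] made it practical for k-means, using k-means++ [AV07] and their variant k-means# as the batch subroutines. With $r$ levels, their approximation ratio is $O(c^{r-1}\log k)$ for a constant $c$.

Their experiments showed no deterioration as levels were added, and they proposed plugging in other batch algorithms to reach a constant ratio. This leaves two questions. Is the exponential loss an artifact of the analysis? If not, can any light-weight reduction step make depth free?

We answer both. The loss is not an artifact: their algorithm has ratio at least $(1-\epsilon)2^{r-1}$ (Theorem 4.1). Even an exact k-means solver gives a ratio exponential in $r$, already for $k=2$ on the line (Theorem 4.2).

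Our main result (Theorem 3.4) is a reduction step, *double-or-nothing*, with no loss in the depth. A summary consists of at most $5k$ weighted points and $2k$ auxiliary points. For any input $\mathcal X$ in any metric space, and any tree of merges, the final weighted set $S$ satisfies
$$\mathbf E\,[W(\mathcal X,S)^2]=O(\mathrm{OPT}).$$
Here $W^2$ is the cost of the best assignment of the input to $S$ that respects the weights, and OPT is the optimal k-means cost. The constant is absolute. Up to this constant, the root of an arbitrarily deep hierarchy is as good as a batch clustering of all the data, cluster sizes included. Constant approximations for k-means, k-median and their size-constrained versions follow, and the size $O(k)$ is optimal.

Each level of a hierarchy may move weight at a cost comparable to OPT, so adding up these costs cannot give such a result. We instead make every move a fair bet. Individual units of weight may wander far, but their displacements largely cancel, and we match the input to the summary afresh at the end.

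We have not optimized the constant, which is large, and we report no experiments.

### 1.1 Related work

For a single stream, constant approximations are known with $O(k\,\mathrm{polylog}\,n)$ points [COP03] and with $O(k\log n)$ points [BMO+11, BLLR21]. For points on a Euclidean grid, compressed coresets give $(1+\epsilon)$-approximations in a number of words that depends very weakly on $n$ [CWZ23] or not at all [WWXZ26]. These algorithms consult a running summary of the entire prefix, which is unavailable when pieces are summarized independently.

We work in the more demanding model of mergeable summaries [ACH+13], in which a stream is the special case of a path-like tree. Coresets can be merged [HM04], but the standard analysis lets their error, or else their size, grow with the depth. Multi-objective samples [Coh15, CCK18] can be merged without loss, but at size $O(k)$ they guarantee an estimate for each fixed solution only. We know of no earlier summary of size $O(k)$ with a constant guarantee on all merge trees.

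Costa and Farokhnejad [CF25] obtain a loss polynomial in the depth for a deterministic hierarchy that revisits the original points. They also show that no deterministic algorithm with running time $\tilde O(nk)$ has a constant ratio for metric k-median.

Several of our ingredients have earlier sources.

- Fair exchanges of weight between two items appear in the pivotal method [DT98], in dependent rounding [Sri01] and in unbiased counting sketches [Tin18]. The local pivotal method [GLS12] applies them to nearby points.
- Cancellation of random errors across levels is central to quantile summaries [ACH+13, KLL16].
- Our auxiliary points combine the doubling idea of [CCFM97] with randomized facility opening [Mey01, Fot11].
- The analysis uses the radii of Mettu and Plaxton [MP03], whose sum was studied in [BCIS05], and a discrete analogue, proved here, of an inequality of Peyre [Pey18].

#### 1.1.1 Preliminaries

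The input $\mathcal X$ consists of $n$ points in a metric space with distance $D$. Points are distinguished by their indices, so several may share a location. Let $B(p,R)$ be the closed ball of radius $R$ around $p$. For a weighted set $S$ and centers $\mathcal C$, let $\phi_{\mathcal C}(S)=\sum_{x\in S}w_xD(x,\mathcal C)^2$. Input points have weight 1.

Fix an optimal set $\mathcal C^*$ of $k$ centers, and write
$$u_x=D(x,\mathcal C^*)^2,\qquad \phi(Y)=\sum_{x\in Y}u_x,\qquad \mathrm{OPT}=\phi(\mathcal X),\qquad f=\mathrm{OPT}/k .$$
The proof of Theorem 3.4 works for any $k$ centers, so it does not matter whether the optimum is attained. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

**Definition 1.1** (Transport cost). For weighted sets $\mu,\nu$ of equal total weight, $W(\mu,\nu)^2$ is the minimum of $\sum_{x,y}\pi_{xy}D(x,y)^2$ over nonnegative matrices $\pi$ with row sums $\mu$ and column sums $\nu$.

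This is the 2-Wasserstein distance, and $W$ satisfies the triangle inequality. If $S$ has integer weights, $W(\mathcal X,S)^2$ is the cost of the best clustering that assigns exactly $w_y$ input points to each $y\in S$.

**Definition 1.2** (Merge tree). A merge tree is a rooted tree whose leaves are the input points. Each internal node takes the union of its children's summaries and reduces it. We write $\mathcal X_v$ for the points below node $v$.

The input and the tree are arbitrary, but are fixed independently of the algorithm's coins. The algorithm need not know $n$ or the tree. Every node counts as its own ancestor.

We will repeatedly use the maximal inequality: a nonnegative supermartingale that starts at $m$ reaches $t$ with probability at most $m/t$.

## 2 Double-or-nothing: reducing by fair bets

A summary has two parts. The *carriers* $S$ have integer weights $w_x$ and represent the data. The *scouts* $A$ have strengths $\sigma_x$, which are powers of two, and serve only to forbid certain bets between carriers. At a leaf $x$ we set $S=A=\{x\}$ and $w_x=\sigma_x=1$. An internal node takes the union of each part and runs the following algorithm, breaking ties by index.

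```
1. While |A| > 2k:
2.    Among ordered pairs (x,y) of distinct scouts with σ_x ≤ σ_y,
      choose one minimizing the score σ_x · D(x,y)².
3.    If σ_x < σ_y, double σ_x or delete x, with probability 1/2 each.
4.    Otherwise pick one of x, y uniformly at random,
      double its strength and delete the other.
5. While |S| > 5k:
6.    Among ordered pairs (x,y) of distinct carriers with D(x,y) ≤ 2·D(x,A),
      choose one minimizing the score w_x · D(x,y)².
7.    Let a = min(w_x, w_y). Move weight a from x to y or from y to x,
      with probability 1/2 each. Delete a carrier whose weight is 0.
```

Algorithm 1: Double-or-nothing

We call an execution of line 7 a *bet*, with *leader* $x$, *amount* $a$ and *length* $D(x,y)$. Let $A_v$ be the scouts that remain at node $v$.

Lemma 2.2 shows that line 6 always finds a pair. Each iteration of either loop deletes a point with probability at least $1/2$, so the algorithm terminates almost surely. The scouts never look at the carriers, so we may condition on all the scouts when we analyze the bets.

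Process the nodes bottom-up, and regard $w$ and $\sigma$ as vectors indexed by $\mathcal X$ that evolve in time, with value 0 at deleted points. For a collection $\mathcal B$ of bets, let $V(\mathcal B)$ be the sum of their squared amounts.

**Lemma 2.1.** *Each $w_x$ is a martingale, and every product of distinct coordinates of $w$ is a supermartingale, also conditionally on the scouts. Every product of distinct coordinates of $\sigma$ is a supermartingale. The bets $\mathcal B$ between two fixed points satisfy $\mathbf E\,V(\mathcal B)\le1$.*

*Proof.* A step uses a fair sign to add $\pm a$ to one coordinate, or $\pm(a,-a)$ to two. In the second case the product of the two coordinates falls by $a^2$ in expectation. This proves the claims about products. It also shows that $w_xw_y$, plus the squared amounts of the past bets between $x$ and $y$, is a martingale. It starts at 1, and $w_xw_y\ge0$. □

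The next lemma says that a large score has many witnesses.

**Lemma 2.2.** *If line 2 selects a pair of score $s$, then at least $k+1$ current scouts have $\sigma_zu_z\ge s/4$. Line 6 always finds a pair, and if its score is $s$, then at least $2k+1$ current carriers have $w_zu_z\ge s/4$.*

*Proof.* Suppose two scouts with $\sigma_x\le\sigma_y$ have the same nearest center in $\mathcal C^*$, and both violate the inequality. Then $D(x,y)\le\sqrt{u_x}+\sqrt{u_y}<\sqrt{s/\sigma_x}$, contradicting the choice of $s$. So at most $k$ of the at least $2k+1$ scouts violate it.

For each point of $\mathcal C^*\cup A$, mark one nearest carrier. At least $5k+1-3k$ carriers are unmarked. An unmarked carrier $z$ has a marked carrier within $2D(z,\mathcal C^*)$, and one within $2D(z,A)$. Hence $z$ and its nearest other carrier form an eligible pair of score at most $4w_zu_z$. □

If $\mathrm{OPT}=0$, all scores are zero. Weight then moves only between coincident points, and $W(\mathcal X,S)=0$. From now on assume $f>0$.

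We next show that once a ball has received many points, a scout is likely to stay near it forever.

**Lemma 2.3.** *Fix a node $v$, a point $p$ and $R>0$. Let $N=|\mathcal X_v\cap B(p,R)|$ and $L=NR^2/f$. Then*
$$\mathbf{Pr}\big[D(p,A_{v'})>2R\text{ for some ancestor }v'\text{ of }v\big]\lesssim(1+L)^{-3/2}.$$

*Proof.* We may assume $N\geq 1$. Let $F$ be the largest score ever selected in line 2, or 0 if there is none. The supermartingale $\sum_{y\ne z}\sigma_yu_y\sigma_zu_z$, summed over ordered pairs, starts at no more than $\mathrm{OPT}^2$. By Lemma 2.2 it reaches $k^2s^2/16$ if $F\ge s$. Therefore
$$\mathbf{Pr}[F\ge s]\le16f^2/s^2.\tag{1}$$

Suppose a scout has strength $\theta$ at some moment. Follow it, and whenever the scout being followed is deleted, switch to its partner in that step. If the deleted scout had strength $\sigma$, its partner is within $\sqrt{F/\sigma}$ and now has strength at least $2\sigma$. The strength of a live scout never decreases. So from that moment on, the summary always contains a scout within
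$$\sum_{i\ge0}\sqrt{F/(2^i\theta)}\le4\sqrt{F/\theta}$$
of the original one.

Let $Y=\mathcal X_v\cap B(p,R)$, and let $\theta$ be the least of $1,2,4,\dots$ that is at least $NL^{-1/4}$. Consider $\prod_{x\in Y}(1-\sigma_x/\theta)$, stopped when some point of $Y$ reaches strength $\theta$. Its factors are nonnegative, so the calculation in Lemma 2.1 shows that it is a supermartingale. Its initial value is 0 if $\theta=1$, and is otherwise at most $e^{-N/\theta}\le e^{-L^{1/4}/2}$. It reaches 1 if all of $Y$ is deleted before any member reaches strength $\theta$. This event therefore has probability at most $e^{-L^{1/4}/2}$.

Outside this event, every ancestor $v'$ has $D(p,A_{v'})\le R+4\sqrt{F/\theta}$. This exceeds $2R$ only if $F>\theta R^2/16\ge L^{3/4}f/16$. By (1), that has probability at most $4096L^{-3/2}$. □

We now bound the variance created by long bets. The bound does not depend on how many merges a point goes through.

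**Lemma 2.4.** *Fix a node $v$, a point $x\in\mathcal X_v$ and $R>0$. Let $\mathcal B$ be the bets of length at least $R$ that $x$ leads in the subtree of $v$. For every outcome of the scouts,*
$$\mathbf E[V(\mathcal B)\mid\text{scouts}]\le\frac{256\,\phi(\mathcal X_v)}{kR^2}.$$

*Proof.* Condition on the scouts. For $\theta=1,2,4,\dots$, let $\mathcal B_\theta$ be the bets of $\mathcal B$ made while $\theta\le w_x<2\theta$.

Let $\psi(w)=w(8\theta-w)$ for $w\le4\theta$, and $\psi(w)=16\theta^2$ otherwise. This function is concave, so $\psi(w_x)$ is a supermartingale with values in $[0,16\theta^2]$. A bet of $\mathcal B_\theta$ keeps $w_x$ in $[0,4\theta]$, so it lowers $\psi(w_x)$ by $a^2$ in expectation. Starting this supermartingale just before the first such bet gives
$$\mathbf E\,V(\mathcal B_\theta)\le16\theta^2\,\mathbf{Pr}[\mathcal B_\theta\ne\emptyset].$$

We bound the probability in two ways. It is at most $1/\theta$, because $w_x$ must reach $\theta$. Also, a bet of $\mathcal B_\theta$ has score at least $\theta R^2$. By Lemma 2.2, just before this bet at least $2k$ carriers $z\in\mathcal X_v\setminus\{x\}$ have $w_zu_z\ge\theta R^2/4$. At that moment the supermartingale
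$$w_x\sum_{y\ne z\in\mathcal X_v\setminus\{x\}}w_yu_yw_zu_z$$
is at least $\theta^3k^2R^4/16$, while it starts at no more than $\phi(\mathcal X_v)^2$. So the probability is at most $\beta^2/\theta^3$, where $\beta=4\phi(\mathcal X_v)/(kR^2)$.

Summing over $\theta$ gives $\mathbf E\,V(\mathcal B)\le16\sum_\theta\min(\theta,\beta^2/\theta)\le64\beta$. □

Together, the last two lemmas bound the long bets from an entire ball, however many points it contains.

**Lemma 2.5.** *Fix $p$ and $R>0$. Let $\mathcal B$ be all bets, anywhere in the tree, whose leader lies in $B(p,R)$ and whose length exceeds $6R$. Then $\mathbf E\,V(\mathcal B)\lesssim f^2/R^4$.*

*Proof.* Let $Y=\mathcal X\cap B(p,R)$. Call a node *exposed* if some ancestor $v'$ has $D(p,A_{v'})>2R$. This depends only on the scouts.

If $x$ leads a bet of $\mathcal B$ at node $v$, then $D(x,A_v)>3R$ by line 6, so $v$ is exposed. For each $x\in Y$ that has an exposed ancestor, apply Lemma 2.4 to the highest one. A point $z$ lies below that node exactly when the lowest common ancestor $x\vee z$ is exposed. Hence
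$$\mathbf E\,V(\mathcal B)\lesssim\frac1{kR^2}\sum_{z\in\mathcal X}u_z\sum_{x\in Y}\mathbf{Pr}[x\vee z\text{ is exposed}].$$

Fix $z$ and order $Y$ by the position of $x\vee z$ on the path from $z$ to the root. For the $j$-th point, $x\vee z$ has at least $j$ points of $Y$ below it. By Lemma 2.3, the inner sum is
$$\lesssim\sum_{j\ge1}(1+jR^2/f)^{-3/2}\le 2f/R^2 .$$
Since $\sum_zu_z=kf$, the lemma follows. □

## 3 A constant approximation on every merge tree

In this section we move both the input and the final summary onto at most $2k$ reference centers, and compare the two resulting weight vectors. The reference centers depend only on the input and are used only in the analysis.

### 3.1 Reference centers

For $x\in\mathcal X$, let $\rho(x)$ be the least $\rho>0$ with $|\mathcal X\cap B(x,\rho)|\,\rho^2\ge f$. Scan the points in nondecreasing order of $\rho$, and select $x$ unless a selected point lies within $4\rho(x)$.

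Let $G$ be the selected set, and let $g(x)$ be a nearest point of $G$ to $x$. The *cell* of $g\in G$ is $\{x:g(x)=g\}$, and $n_g$ is its size. By construction, $D(x,G)\le4\rho(x)$.

**Lemma 3.1.** *We have $|G|\le2k$ and $\sum_x\rho(x)^2\le8\,\mathrm{OPT}$. Distinct $g,g'\in G$ satisfy $D(g,g')>4\sqrt{f/n_g}$.*

*Proof.* Distinct selected points satisfy $D(g,g')>4\max(\rho(g),\rho(g'))$. So the cell of $g$ contains $\mathcal X\cap B(g,\rho(g))$, and $n_g\rho(g)^2\ge f$. This gives the last claim.

The balls $B(g,2\rho(g))$ are disjoint, so at most $k$ of them meet $\mathcal C^*$. For each of the others, the points in $B(g,\rho(g))$ contribute at least $f$ to $\mathrm{OPT}=kf$. Hence $|G|\le2k$.

Consider a cluster of $\mathcal C^*$ with $N$ points and cost $c$. At least $N/2$ of its points lie within $\sqrt{2c/N}$ of its center. So each of its points has
$$\rho(x)\le\max\big(\sqrt{u_x}+\sqrt{2c/N},\ \sqrt{2f/N}\big).$$
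The sum of $\rho(x)^2$ over the cluster is at most $6c+2f$. Summing over the clusters gives $8\,\mathrm{OPT}$. □

For an ordered pair $e=(g,g')$ of distinct reference centers, let $\ell_e=D(g,g')$, and call $g$ the *owner* of $e$. Let $\kappa_e$ be the expected sum of squared amounts of the bets whose leader is in the cell of $g$ and whose other point is in the cell of $g'$.

**Lemma 3.2.** *There is an absolute constant $c_1$ such that*
$$\text{(i)}\ \sum_{e\text{ owned by }g}\kappa_e\ell_e^2\le c_1fn_g\ \text{ for every }g\in G,\qquad\text{(ii)}\ \sum_e\kappa_e\ell_e^4\le c_1kf^2 .$$

*Proof.* For a bet $(x,y)$, put $\ell=D(g(x),g(y))$. Call the bet *local* if $\ell\le256\rho(x)$, and *remote* otherwise.

*Local bets.* Let $\mathcal B_x$ be all bets led by $x$. We claim that $\mathbf E\,V(\mathcal B_x)\lesssim f/\rho(x)^2$. For lengths at least $\rho(x)/2$, this is Lemma 2.4 at the root. For shorter lengths, there are fewer than $4f/\rho(x)^2$ possible partners by the definition of $\rho(x)$, and each contributes at most 1 by Lemma 2.1.

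The local bets led by $x$ thus contribute $O(f)$ to (i) and $O(f\rho(x)^2)$ to (ii). Summing over $x$ and using Lemma 3.1 gives the required bounds.

*Remote bets.* A remote bet has *scale* $\Delta\in\{2^j:j\in\mathbb Z\}$ if $\Delta\le\ell<2\Delta$. Since $g(y)$ is a nearest reference center to $y$, we have $\ell\le2D(y,g(x))\le2D(x,y)+2D(x,G)$. Together with $D(x,G)\le4\rho(x)<\ell/64$, this gives
$$D(x,g(x))<\Delta/32,\qquad D(x,y)>6\cdot\Delta/16.\tag{2}$$

For (i), apply Lemma 2.5 with $p=g$ and $R=\Delta/16$. Scale $\Delta$ contributes $O(f^2/\Delta^2)$. By Lemma 3.1, only scales $\Delta>2\sqrt{f/n_g}$ occur, so the total is $O(fn_g)$.

For (ii), choose a set $G_t\subseteq G$ for each $t\in\{2^j:j\in\mathbb Z\}$ with three properties: $G_{2t}\subseteq G_t$, the points of $G_t$ are more than $t$ apart, and every point of $G$ is within $t$ of $G_t$. Such sets are obtained by greedy extension, starting from a single point for large $t$. Let $P_\Delta$ be the points of $G_{\Delta/32}$ that have another point of $G_{\Delta/32}$ within $3\Delta$.

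For a remote bet of scale $\Delta$, the points of $G_{\Delta/32}$ nearest to $g(x)$ and to $g(y)$ are distinct and within $3\Delta$ of each other. By (2), the leader is therefore within $\Delta/16$ of $P_\Delta$. Applying Lemma 2.5 at each point of $P_\Delta$, with $R=\Delta/16$, shows that scale $\Delta$ contributes $O(f^2|P_\Delta|)$ to (ii).

It remains to count. Each $p\in P_\Delta\cap G_{8\Delta}$ has a neighbor within $3\Delta$ in $G_{\Delta/32}\setminus G_{8\Delta}$, and different such $p$ have different neighbors. Thus $|P_\Delta|\le2|G_{\Delta/32}\setminus G_{8\Delta}|$. Each point of $G$ lies in this difference for at most 8 scales. Hence $\sum_\Delta|P_\Delta|\le16|G|\le32k$. □

### 3.2 From variance to transport

A flow along a long path can be turned into a cheap transport if the path carries enough weight, because each unit then only needs to displace the next. The following lemma makes this precise. Its proof is in the Appendix. For $e=(g,g')$, write $b_e=\mathbf 1_{g'}-\mathbf 1_g\in\mathbb R^G$.

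**Lemma 3.3.** *Let $\mu,\nu$ be nonnegative weight vectors on $G$, and let $E$ be a set of ordered pairs of distinct points of $G$. Let the numbers $m_e>0$ satisfy $\sum_{e\in E\text{ owned by }g}m_e\le\mu(g)$ for all $g$. If $\nu-\mu=\sum_{e\in E}J_eb_e$ for real numbers $J_e$, then*
$$W(\mu,\nu)^2\le18\sum_{e\in E}\Big(\frac{J_e^2}{m_e}+|J_e|\Big)\ell_e^2 .$$

We can now prove the main theorem.

**Theorem 3.4.** *There is an absolute constant $c_0$ with the following property. For every metric space, input, $k\ge1$ and merge tree, every summary produced by Algorithm 1 has at most $5k$ carriers and $2k$ scouts. The carriers $S$ at the root have total weight $n$, and*
$$\mathbf E[w_x]=1\ \text{ for all }x\in\mathcal X,\qquad\mathbf E\,[W(\mathcal X,S)^2]\le c_0\,\mathrm{OPT}.$$

*Proof.* Bets conserve the total weight, and each $w_x$ is a bounded martingale. So only the last inequality needs proof.

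Let $\mu(g)=n_g$, and let $\nu(g)$ be the final weight in the cell of $g$. Both $W(\mathcal X,\mu)^2$ and $\mathbf E\,W(S,\nu)^2$ are at most $\sum_xD(x,G)^2\le128\,\mathrm{OPT}$. By the triangle inequality, it suffices to bound $\mathbf E\,W(\mu,\nu)^2$.

The vector $\xi=\nu-\mu$ is the final value of a bounded martingale that starts at 0. A bet between two cells adds $\pm ab_e$ to it, and a bet within a cell adds nothing. Martingale increments are orthogonal, so
$$\Lambda:=\mathbf E[\xi\xi^T]=\sum_{e\in E}\kappa_eb_eb_e^T,\qquad\text{where }E=\{e:\kappa_e>0\}.$$
Almost surely $\xi$ lies in the range of $\Lambda$, because $\mathbf E(h^T\xi)^2=0$ for every $h$ in its kernel.

Let $\Lambda^+$ be the pseudoinverse, and define the electrical flow $J_e=\kappa_eb_e^T\Lambda^+\xi$. Then $\sum_eJ_eb_e=\xi$. Its energy $Z=\sum_eJ_e^2/\kappa_e=\xi^T\Lambda^+\xi$ satisfies
$$\mathbf E Z=\operatorname{tr}(\Lambda^+\Lambda)\le|G|\le2k .$$

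By Lemma 3.2(i), we may apply Lemma 3.3 with $m_e=\kappa_e\ell_e^2/(c_1f)$. Using Cauchy–Schwarz and Lemma 3.2(ii) for the second term,
$$W(\mu,\nu)^2\le18\Big(c_1fZ+\sqrt{Z\textstyle\sum_e\kappa_e\ell_e^4}\Big)\le18f\big(c_1Z+\sqrt{c_1kZ}\big).$$
The expectation of the right side is $O(kf)=O(\mathrm{OPT})$. □

The size is optimal up to a constant factor. On $k$ distinct points $\mathrm{OPT}=0$, while every set of fewer than $k$ weighted points has positive transport cost.

### 3.3 Using double-or-nothing in the divide-and-conquer strategy

**Corollary 3.5.** *Use Algorithm 1 at every node of any merge tree, and run a $b$-approximation algorithm for weighted k-means on the final carriers. The resulting $k$ centers $\mathcal C$ satisfy $\mathbf E\,\phi_{\mathcal C}(\mathcal X)\le(2b+2c_0)\,\mathrm{OPT}$.*

*Proof.* Routing each input point through an optimal transport gives $\phi_{\mathcal C}(\mathcal X)\le2\phi_{\mathcal C}(S)+2W(\mathcal X,S)^2$. Moreover, $\mathbf E\,\phi_{\mathcal C}(S)\le b\,\mathbf E\,\phi_{\mathcal C^*}(S)=b\,\mathrm{OPT}$. □

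In $\mathbb R^d$, finishing with k-means++ gives ratio $O(\log k)$, and finishing with local search [KMNP+04] gives ratio $O(1)$. Neither depends on the number of levels.

**Size constraints.** Let $\mathcal T$ be any family of weighted sets with at most $k$ points and total weight $n$, for instance those whose weights obey given upper and lower bounds. Let $T^*\in\mathcal T$ minimize the constrained clustering cost $W(\mathcal X,\cdot)^2$. If $T\in\mathcal T$ is a $b$-approximate solution for $S$, then
$$W(\mathcal X,T)\le(1+\sqrt b)\,W(\mathcal X,S)+\sqrt b\,W(\mathcal X,T^*).$$
Since $\mathrm{OPT}\le W(\mathcal X,T^*)^2$, the centers and cluster sizes in $T$ are an $O(b)$-approximation in expectation.

**Other objectives.** For $0<p\le2$, the function $D^{p/2}$ is again a metric. So Theorem 3.4 and the reductions above also hold for sums of $p$-th powers of distances, and in particular for k-median.

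**Time and memory.** Each loop of Algorithm 1 repeatedly finds a closest pair under a symmetric dissimilarity, namely the smaller score of the two orientations, with ineligible orientations scoring $\infty$. For arbitrary dissimilarities on $N$ objects, Eppstein [Epp00] maintains a closest pair in $O(N)$ space with $O(N\log^2N)$ amortized evaluations per insertion or deletion.

A call on $O(k)$ points makes $O(k)$ such updates in expectation. For $k\geq 2$, it therefore takes expected time $O(dk^2\log^2k)$ in $\mathbb R^d$, and stores $O(k)$ points and numbers. If the input is read in blocks of $k$ points and summaries are merged two at a time, in any fixed pattern, the total expected time to build the summary is $O(ndk\log^2k)$.

## 4 Worst-case inputs for the original scheme

We now return to the scheme of [AJM09, Section 3.3]. Level 1 receives blocks of $M$ points. Each node chooses $m$ centers and moves the weight of every point to its nearest center. As in the accounting there, each output occupies $m$ buffer slots, so a node above level 1 has $B=M/m$ children. The root is at level $r$.

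In their algorithm, a non-root node keeps the cheapest of $3\log n$ independent runs of k-means#, with $m=3k\log k$, and the root runs k-means++. We need only two facts about k-means#: it selects at most $m$ of its input points, and it draws the first with probability proportional to weight.

**Theorem 4.1.** *Fix $k\ge2$, $r\ge2$ and $\epsilon>0$. For infinitely many $M$ there is a Euclidean input on which this algorithm has cost at least $(1-\epsilon)2^{r-1}\,\mathrm{OPT}$, with probability at least $1-\epsilon$.*

*Proof.* Fix $\alpha\in(1/2,1)$ and a rational $\eta\in(0,1)$. Let $B\to\infty$ through values for which $\eta B$ is an integer.

We label the tree with vectors. The children of the root get distinct standard basis vectors. At a node labeled $x$, an $\eta$ fraction of the children are also labeled $x$. Every other child is a *satellite*, labeled
$$y=\alpha x+\sqrt{\alpha(1-\alpha)}\,\|x\|\,\mathbf e,$$
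where $\mathbf e$ is a basis vector not used before. The input consists of the labels of the leaves. Since $\|y\|^2=\alpha\|x\|^2$, a single center at the origin shows that
$$\mathrm{OPT}\le n\,(\eta+(1-\eta)\alpha)^{r-1}.\tag{3}$$

Consider a node labeled $x$, and scale so that $\|x\|=1$ and the node has total weight 1. A satellite child $y$ has $\|y-x\|^2=1-\alpha$. Let $z\ne x$ be a label below the node but outside the subtree of $y$. It arises from $x$ by $j\ge1$ satellite steps, so $\|z\|^2=\alpha^j$ and $\langle y,z\rangle=\alpha^{j+1}$. Thus
$$\|y-z\|^2=\alpha-\alpha^j(2\alpha-1)\ge2\alpha(1-\alpha)>1-\alpha.\tag{4}$$

We claim that every non-root node puts, in expectation, a $1-o(1)$ fraction of its output weight on its own label. This holds at the leaves, and we use induction on the level. By Markov's inequality, with probability $1-o(1)$ all but $o(1)$ of the node's input weight lies on the labels of its children. In that case, with probability $1-o(1)$, some run of k-means# selects $x$.

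A set of centers containing $x$ costs at most $(1-\eta)(1-\alpha)+o(1)$. Any set of $m$ input points meets the subtrees of at most $m$ satellite children. So by (4), a set that omits $x$ costs at least $2\alpha(1-\eta)(1-\alpha)-o(1)$. The cheapest run therefore contains $x$. By (4) again, all but $m$ of the satellites are assigned to $x$. This proves the claim.

With probability $1-o(1)$, the root thus receives all but $o(1)$ of its weight on $B$ orthonormal vectors, each of weight at most $1/B$. The remaining weight lies in the unit ball. So with probability $1-o(1)$, k-means++ selects $k$ of these vectors. All but a $k/B$ fraction of the input is orthogonal to them, and the cost is at least $(1-k/B)n$. Compare this with (3), taking $\alpha$ close to $1/2$ and $\eta$ close to 0. □

With the upper bound of [AJM09], the worst-case ratio for fixed $k$ is therefore $2^{\Theta(r)}$. One might hope that a more accurate batch algorithm, or the use of centroids, would remove the loss. It need not.

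**Theorem 4.2.** *Let $k=m=2$, and let every node compute an exactly optimal 2-means solution. For every $r\ge2$ and every $M$ divisible by 28, there is an input on the line with approximation ratio at least $\frac17(7/6)^{r-1}$.*

*Proof.* Let $L_1$ be a block with a quarter of its points at $-1$ and the rest at $1/7$. Let $R_j$ be the mirror image of $L_j$. In the tree $L_{j+1}$, a $3/7$ fraction of the children are copies of $L_j$, another $3/7$ are copies of $R_j$, and the rest have all their points at $-1$.

We claim that $L_j$ outputs the centers $-1$ and $1/7$, with weights in the ratio $1:3$. This is clear for $j=1$. By induction, the root of $L_{j+1}$ receives the points $-1,-\frac17,\frac17,1$ with weights proportional to $7,9,9,3$.

An optimal solution splits these points into two intervals so as to maximize $\sum_{\text{parts}}(\sum wx)^2/\sum w$. From left to right, the three splits give
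$$7+\tfrac37,\qquad\tfrac{(58/7)^2}{16}+\tfrac{(30/7)^2}{12}<6,\qquad\tfrac{49}{25}+3<5 .$$
The first is the best. Its centroids are $-1$ and $1/7$, with weights $7$ and $21$, which proves the claim.

In $L_r$, a $\frac34(6/7)^{r-1}$ fraction of the input lies at $\pm1/7$, and the rest lies at $\pm1$. The centers $\pm1$ therefore cost $\frac34(6/7)^{r-1}(6/7)^2n$. At least a quarter of $L_{r-1}$ lies at $\pm1$, so at least $3n/28$ points of $L_r$ lie at $+1$. The algorithm pays $(6/7)^2$ for each of them. □

## A Appendix

### A.1 Future work

The benefit of the scouts enters the proof only through Lemma 2.5, and we do not know whether the bets alone, without the restriction in line 6, give a constant ratio. Our proof also does not cover powers $p>2$, or merge trees chosen in response to the summaries. Finally, it would be useful to determine the true constant in Theorem 3.4.

### A.2 Proof of Lemma 3.3

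Let $K=\sum_e(J_e^2/m_e+|J_e|)\ell_e^2$. We first treat the case in which the weight set aside for the edges is present in both vectors.

**Lemma A.1.** *If in addition $\sum_{e\text{ owned by }g}m_e\le\min(\mu(g),\nu(g))$ for every $g$, then $W(\mu,\nu)^2\le3K$.*

*Proof.* Discard the edges with $J_e=0$, and orient the others along their flow, without changing their owners. By flow decomposition, after dropping cycles, there are simple paths $\gamma$ with amounts $p_\gamma>0$ that carry $(\mu-\nu)_+$ to $(\nu-\mu)_+$ and satisfy $\sum_{\gamma\ni e}p_\gamma\le|J_e|$.

On each path, mark each edge $e$ independently with probability $q_e=\min(1,m_e/|J_e|)$. Cut the path at the owner of each marked edge, unless that vertex is an end of the path. For each resulting piece, send weight $p_\gamma$ from its first vertex to its last. Average this transport over the markings.

A cut at $g$ makes $g$ send and receive equal extra amounts. Their expected total $t(g)$ satisfies
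$$t(g)\le\sum_{e\text{ owned by }g}|J_e|q_e\le\min(\mu(g),\nu(g)).$$
Leaving weight $\min(\mu(g),\nu(g))-t(g)$ in place at each $g$ therefore completes a valid transport from $\mu$ to $\nu$.

To bound its cost, number the edges of one path $1,\dots,h$. Edges $i<j$ can lie in the same piece only if no edge strictly between them is marked. This has probability $Q_{ij}=\prod_{i<l<j}(1-q_l)$. Considering the first marked edge after $i$, and the last one before $j$, gives
$$\sum_{j:\,j>i}Q_{ij}q_j\le1,\qquad\sum_{i:\,i<j}Q_{ij}q_i\le1 .$$
Hence the expected sum of the squared lengths of the pieces is at most
$$\sum_i\ell_i^2+2\sum_{i<j}Q_{ij}\ell_i\ell_j\le\sum_i\ell_i^2+\sum_{i<j}Q_{ij}\Big(\frac{q_j}{q_i}\ell_i^2+\frac{q_i}{q_j}\ell_j^2\Big)\le3\sum_i\frac{\ell_i^2}{q_i}.$$
The distance between the ends of a piece is at most its length. Multiplying by $p_\gamma$ and summing over the paths, the cost is at most $3\sum_e|J_e|\ell_e^2/q_e\le3K$. □

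For the general case, let $\mu_j=2^{-j}\mu+(1-2^{-j})\nu$ for $j\geq 0$. For $j\ge1$ we have $\mu_j-\mu_{j-1}=2^{-j}(\nu-\mu)$ and $\min(\mu_{j-1},\mu_j)\ge2^{-j}\mu$. Lemma A.1, applied with $2^{-j}J_e$ and $2^{-j}m_e$, gives $W(\mu_{j-1},\mu_j)^2\le3\cdot2^{-j}K$.

Since $\mu_0=\mu$ and $W(\mu_j,\nu)\to0$, the triangle inequality yields
$$W(\mu,\nu)\le\sqrt{3K}\sum_{j\ge1}2^{-j/2}=(1+\sqrt2)\sqrt{3K}\le\sqrt{18K}.\qquad\square$$
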